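\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=16cm,textheight=22.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\J}{\mathcal J}
\newcommand{\TMC}{\operatorname{TMC}}
\newcommand{\LEX}{\operatorname{LEX}}

\title{A simpler $(1+\varepsilon,1)$-approximation for identical parallel
machine scheduling with assignment costs $a_iw_j+b_j$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    Suppose that $n$ jobs are scheduled without preemption on $m$ identical
    machines, where $m$ is part of the input, and that job $j$ costs
    $a_iw_j+b_j$ on machine $M_i$, with $a_i,w_j,b_j\ge0$.
    Li (2026) proved that, for fixed $\varepsilon\in(0,1]$ and any deadline
    $T$ that can be met, one can find in polynomial time a schedule of
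    makespan at most $(1+\varepsilon)T$ that costs no more than the cheapest
    schedule meeting $T$.
    We give a short, self-contained proof of this theorem, including its
    running time bound.
    The proof sorts the machine indices that a feasible schedule uses within
    each size class and applies the rearrangement inequality.
    The algorithm is one shortest path computation, with no machine
    configurations and no procedure for filling in small jobs.
    We also recover Li's results for the budget-constrained and
    lexicographic problems and, in quasi-polynomial time, for costs
    $s_i+a_iw_j$.

    \vspace{2mm}\noindent\textbf{Keywords:} Scheduling; Assignment costs;
    Bicriteria approximation; Rearrangement inequality
\end{abstract}

\section{Introduction}
\label{sec:intro}

When machines run at the same speed but charge different prices, a cheap
schedule crowds the jobs onto a few machines, whereas a short schedule
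spreads them out.
\citet{Li2026} studied this conflict for the cost function
\begin{equation}
    c_{ij}=a_iw_j+b_j,
    \label{eq:cost}
\end{equation}
in which the job weights $w_j$ need not be related to the processing times.
The main theorem of that paper says that, once a feasible deadline is
extended by a fixed factor $1+\varepsilon$, the optimal cost for the
original deadline can be matched in polynomial time.
Our purpose is to give a simpler proof.

\subsection{Problem definition}

There are $m$ identical machines $M_1,\ldots,M_m$ and a set
$\J=\{1,\ldots,n\}$ of jobs.
Job $j$ must run for $p_j>0$ time units on a single machine.
Its cost on $M_i$ is given by \eqref{eq:cost}, where $a_i,w_j,b_j\ge0$.
The makespan $C_{\max}$ is the largest machine load, and $\TMC$ is the total
cost of the jobs.

In $P|C_{\max}\le T|\TMC$, cost is minimized under a deadline $T>0$.
In $P|\TMC\le\widehat U|C_{\max}$, makespan is minimized under a budget
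$\widehat U$.
In $\LEX(C_{\max},\TMC)$, makespan is minimized first and cost second.
An $(\alpha,\beta)$-approximation loses a factor of at most $\alpha$ in the
constraint or first criterion, and a factor of at most $\beta$ in the other
criterion, measured against an optimal solution of the unrelaxed problem.

\subsection{Related work}

\paragraph{General assignment costs.}
For arbitrary costs on unrelated machines, the deadline problem has a
polynomial-time $(2,1)$-approximation \citep{Shmoys1993}.
When $m$ is fixed, it has a $(1+\varepsilon,1)$-approximation
\citep{Angel2001}.

\paragraph{Identical machines without assignment costs.}
Relaxing the deadline, grouping jobs by size, and running a dynamic program
over the numbers of jobs in the groups is the method of
\citet{Hochbaum1987}.
Replacing small jobs by larger aggregates is also standard; see
\citet{Alon1998} and, for weighted jobs, \citet{Skutella2000}.

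\paragraph{Structured costs.}
The lexicographic problem with additive or multiplicative costs was studied
by \citet{Leung2012}, \citet{Lee2014}, and \citet{Kononov2019}.
\citet{LiOu2024} gave a polynomial-time approximation scheme (PTAS) for the
budget problem with $c_{ij}=a_ip_j$.
Earlier, \citet{Epstein2008} gave a PTAS and a dual PTAS for minimum
weighted sum bin packing, which corresponds to $c_{ij}=i\,w_j$ with an
unlimited supply of machines.
The general case of \eqref{eq:cost} is due to \citet{Li2026}, whose proof is
the only one we know.

\paragraph{Relation to the present work.}
We keep three ingredients of \citet{Li2026}: the geometric size classes, the
two sorting orders (by $w_j$ for large jobs and by $w_j/p_j$ for small
jobs), and dynamic programming over the machines in order of price.
The reductions in Sections~\ref{sec:budget}--\ref{sec:extension} also come
from that paper.
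We have not compared our argument with the proofs of \citet{Epstein2008},
and we claim no priority for its individual devices.

\subsection{Our contributions}

In Li's proof, the small jobs fill the space that the large jobs leave.
This dependence accounts for most of the work.
One has to define residual capacities from rounded configurations, analyze a
cumulative filling rule, check that the rule places every small job, and
show that the state of the dynamic program determines which small jobs have
been placed.
Costs are then compared through two prefix-weight lemmas and summation by
parts.

We remove the dependence.
The small jobs, cut into blocks, form one more class, and each class of a
feasible schedule is rearranged without reference to the others.
The same operation serves for all classes: sort the machine indices, and
give each block the first index that falls on it.
The cost comparison is then the single line \eqref{eq:compare}, and each
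machine receives little more of each class than it had before.
The algorithm tests true loads, so its makespan guarantee holds by
construction.
This proves Theorem~1 of \citet{Li2026} in full.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} proves
the main theorem.
Sections~\ref{sec:budget}--\ref{sec:extension}, which that proof does not
use, derive the other results of \citet{Li2026}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Instances and schedules.}
All numbers, including $\varepsilon$, are rational.
Running times count arithmetic operations and comparisons; for fixed
$\varepsilon$, all operands have polynomial length.
Write $[m]=\{1,\ldots,m\}$, and number the machines so that
$a_1\le\cdots\le a_m$.
For $A\subseteq\J$, put $P(A)=\sum_{j\in A}p_j$ and $W(A)=\sum_{j\in A}w_j$.
A schedule $\sigma=(B_1,\ldots,B_m)$ is a partition of $\J$ into possibly
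empty sets, one for each machine.
Its makespan and cost are
\[
    C_{\max}(\sigma)=\max_{i\in[m]}P(B_i),
    \qquad
    Z(\sigma)=\sum_{i\in[m]}a_iW(B_i)+\sum_{j\in\J}b_j.
\]
The last sum is the same for all schedules.
Let $\mathcal F(T)$ be the set of schedules of makespan at most $T$ and,
when this set is nonempty, let $Z^*(T)$ be their least cost.

\paragraph{Comparison of costs.}
We need only the classical rearrangement inequality
\citep[Theorem~368]{Hardy1952}.

\begin{lemma}
    \label{lem:rearrangement}
    Let $u_1\ge\cdots\ge u_h$, let $x_1,\ldots,x_h\in[m]$, and let
    $y_1\le\cdots\le y_h$ be the sequence $x$ in sorted order.
    Then $\sum_ra_{y_r}u_r\le\sum_ra_{x_r}u_r$.
\end{lemma}

\begin{proof}
    If $x_r>x_{r+1}$, swapping these two entries lowers the sum by
    $(a_{x_r}-a_{x_{r+1}})(u_r-u_{r+1})\ge0$.
    Finitely many such swaps turn $x$ into $y$.
\end{proof}

\section{An approximation algorithm for
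  \texorpdfstring{$P|C_{\max}\le T|\TMC$}{the deadline problem}}
\label{sec:main}

Fix $T>0$ and $0<\varepsilon\le1$.
We may assume that $\max_jp_j\le T$ and $P(\J)\le mT$, since otherwise
$\mathcal F(T)=\varnothing$.
Put
\[
    \delta=\varepsilon/3,
    \qquad
    \tau=\delta T,
    \qquad
    K=\left\lceil\frac{\ln(1/\delta)}{\ln(1+\delta)}\right\rceil.
\]

\subsection{Classes and blocks}
\label{subsec:blocks}

Since $(1+\delta)^K\tau\ge T$, the jobs are partitioned into the classes
\begin{equation}
    \J_0=\{j:p_j\le\tau\},
    \qquad
    \J_t=\{j:(1+\delta)^{t-1}\tau<p_j\le(1+\delta)^t\tau\},
    \quad t\in[K].
    \label{eq:classes}
\end{equation}
List $\J_0$ by non-increasing $w_j/p_j$, and list every other class by
non-increasing $w_j$.
Cut each list into \emph{blocks} of consecutive jobs, closing the current
block as soon as its total processing time exceeds $\tau$ or the list ends.
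Thus a block of $\J_0$ has processing time at most $2\tau$, and a block of
any other class is a single job.
Every block, except possibly the last one of $\J_0$, has processing time
greater than $\tau$.

\subsection{Monotone schedules}

Call a schedule \emph{monotone} if it keeps each block on one machine and
the machine index is non-decreasing along each list.

\begin{lemma}
    \label{lem:monotone}
    For every $\sigma\in\mathcal F(T)$, there is a monotone schedule
    $\sigma'$ with $Z(\sigma')\le Z(\sigma)$ and
    $C_{\max}(\sigma')\le(1+\varepsilon)T$.
\end{lemma}

\begin{proof}
    Choose the unit of time so that all $p_j$ are integers; this does not
    affect the lists or the blocks.
    Regard a job $j\in\J_0$ as $p_j$ consecutive \emph{pieces} of weight
    $w_j/p_j$ each, and any other job $j$ as one piece of weight $w_j$.
    (The algorithm never constructs these pieces.)
    We build $\sigma'=(B_1',\ldots,B_m')$ from $\sigma=(B_1,\ldots,B_m)$
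    one class at a time.

    Fix a class $\J_t$ and number its pieces $1,\ldots,h$ in list order.
    Their weights satisfy $u_1\ge\cdots\ge u_h\ge0$.
    Define three sequences of machine indices:
    \begin{itemize}
        \item $x_r$ is the index of the machine that holds piece $r$ in
              $\sigma$;
        \item $y_1\le\cdots\le y_h$ is the sequence $x$ in sorted order;
        \item $z_r=y_{f(r)}$, where $f(r)\le r$ is the first piece of the
              block containing $r$.
    \end{itemize}
    Let $\sigma'$ put piece $r$ on $M_{z_r}$.
    As $z$ is non-decreasing and constant on blocks, no job is split and
    $\sigma'$ is monotone.

    \emph{Cost.}
    By $z_r\le y_r$ and Lemma~\ref{lem:rearrangement},
    \begin{equation}
        \sum_ra_{z_r}u_r\le\sum_ra_{y_r}u_r\le\sum_ra_{x_r}u_r.
        \label{eq:compare}
    \end{equation}
    The pieces of job $j$ have total weight $w_j$, so summing
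    \eqref{eq:compare} over the classes gives $Z(\sigma')\le Z(\sigma)$.

    \emph{Load.}
    Fix $i\in[m]$, and note that $i$ occurs equally often in $x$ and $y$.
    If $t\ge1$, then $z=y$, so $M_i$ keeps its number of jobs from $\J_t$.
    By \eqref{eq:classes},
    \begin{equation}
        P(B_i'\cap\J_t)\le(1+\delta)P(B_i\cap\J_t).
        \label{eq:large}
    \end{equation}
    If $t=0$, the load from this class is the number of pieces.
    A piece $r$ with $z_r=i\ne y_r$ satisfies $y_{f(r)}=i<y_r$, so its block
    contains the position of the last occurrence of $i$ in $y$.
    All such pieces therefore lie in a single block, and
    \[
        P(B_i'\cap\J_0)\le P(B_i\cap\J_0)+2\tau.
    \]
    Summing over the classes yields
    $P(B_i')\le(1+\delta)T+2\tau=(1+\varepsilon)T$.
\end{proof}

\subsection{The algorithm and its analysis}

A \emph{prefix set} is a set of jobs obtained by taking some number,
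possibly zero, of initial blocks from each of the $K+1$ lists.
Let $G$ be the acyclic digraph whose vertices are the pairs $(i,X)$, where
$0\le i\le m$ and $X$ is a prefix set.
It has an arc
\[
    (i-1,X)\longrightarrow(i,Y)
    \quad\text{of length}\quad a_iW(Y\setminus X)
\]
whenever $X\subseteq Y$ and $P(Y\setminus X)\le(1+\varepsilon)T$.

\begin{description}
    \item[Algorithm $\mathcal A_1$.]
    \item[Input:] The jobs and machines, a deadline $T$, and an accuracy
          $0<\varepsilon\le1$.
    \item[Output:] A schedule or $\mathrm{FAIL}$.
    \item[Step 1.] Return $\mathrm{FAIL}$ unless $\max_jp_j\le T$ and
          $P(\J)\le mT$.
    \item[Step 2.] Build $G$ and find a shortest path
          $(0,X_0),\ldots,(m,X_m)$ from $(0,\varnothing)$ to $(m,\J)$.
          Return $(X_1\setminus X_0,\ldots,X_m\setminus X_{m-1})$, or
          $\mathrm{FAIL}$ if there is no path.
\end{description}

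\begin{theorem}
    \label{thm:main}
    For costs \eqref{eq:cost}, every $T>0$, and every $0<\varepsilon\le1$,
    algorithm $\mathcal A_1$ has the following properties.
    \begin{enumerate}
        \item[(a)] Any schedule it returns has makespan at most
              $(1+\varepsilon)T$, whether or not $\mathcal F(T)$ is empty.
        \item[(b)] If $\mathcal F(T)\ne\varnothing$, it returns a schedule
              of cost at most $Z^*(T)$.
              In particular, $\mathrm{FAIL}$ certifies that
              $\mathcal F(T)=\varnothing$.
        \item[(c)] It runs in time
              $O\bigl(n\log(n+1)
              +(m+1)^{O(\varepsilon^{-1}\log(2/\varepsilon))}\bigr)$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    By the definition of the arcs, a path from $(0,\varnothing)$ to $(m,\J)$
    gives a schedule of makespan at most $(1+\varepsilon)T$ whose cost is
    the length of the path plus $\sum_jb_j$.
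    This proves (a).

    If $\mathcal F(T)\ne\varnothing$, the test in Step~1 is passed.
    Apply Lemma~\ref{lem:monotone} to a cheapest schedule in
    $\mathcal F(T)$.
    The resulting schedule $\sigma'$ is monotone, so each
    $X_i=B_1'\cup\cdots\cup B_i'$ is a prefix set.
    Its loads are at most $(1+\varepsilon)T$, so the vertices $(i,X_i)$ form
    a path in $G$.
    A shortest path therefore gives cost at most $Z(\sigma')\le Z^*(T)$,
    which proves (b).

    For (c), the inequalities $\delta/2\le\ln(1+\delta)\le\delta$ and
    $\ln(1/\delta)>1$ give $K=O(\varepsilon^{-1}\log(2/\varepsilon))$ and
    $K\ge1/\delta$.
    Let $N_t$ be the number of blocks of $\J_t$.
    At most one block has processing time $\tau$ or less, so
    $\sum_tN_t\le mT/\tau+1\le m(K+1)$.
    By the inequality of arithmetic and geometric means, the number of
    prefix sets is
    \[
        V=\prod_{t=0}^{K}(N_t+1)\le(m+1)^{K+1}.
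    \]
    Sorting produces the lists, the blocks, and the partial sums of $p_j$
    and $w_j$ along each list in $O(n\log(n+1)+K)$ time.
    If prefix sets are stored as vectors of block counts, each of the $mV^2$
    possible arcs is tested, and its length computed, in $O(K)$ time.
    Shortest paths in an acyclic digraph take linear time.
    The total is $O(n\log(n+1)+mKV^2)$, and $mKV^2=(m+1)^{O(K)}$.
\end{proof}

The time bound stated by \citet{Li2026} has $1+m/\varepsilon$ in place of
$m+1$, and thus follows from (c).
The difference lies only in how the states are counted.

\section{A PTAS for
  \texorpdfstring{$P|\TMC\le\widehat U|C_{\max}$}{the budget problem}}
\label{sec:budget}

In this section and the next, $\mathcal A_1$ is called with accuracy
$\eta=\varepsilon/4$.
Convexity and $(5/4)^3<2$ give $(1+\eta)^3\le1+\varepsilon$ for
$0<\varepsilon\le1$.
Put $L=\max\{\max_jp_j,P(\J)/m\}$ and $T_r=(1+\eta)^rL$, and let $R\ge0$ be
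the least integer with $T_R\ge P(\J)$.
Since $P(\J)\le\min\{m,n\}L$, we have
$R=O(1+\varepsilon^{-1}\log\min\{m,n\})$.
The makespan $C$ of any schedule lies in $[L,P(\J)]$, so
\begin{equation}
    C\le T_r\le(1+\eta)C
    \quad\text{for some }r\in\{0,\ldots,R\}.
    \label{eq:grid}
\end{equation}

\begin{description}
    \item[Algorithm $\mathcal A_2$.] Run $\mathcal A_1$ with the deadlines
          $T_0,\ldots,T_R$ in turn, and return the first schedule of cost at
          most $\widehat U$.
          If there is none, report that the budget cannot be met.
\end{description}

\begin{theorem}
    \label{thm:budget}
    For costs \eqref{eq:cost} and $0<\varepsilon\le1$, algorithm
    $\mathcal A_2$ is a $(1,1+\varepsilon)$-approximation for
    $P|\TMC\le\widehat U|C_{\max}$ and runs in time
    \begin{equation}
        O\Bigl(\bigl[1+\varepsilon^{-1}\log\min\{m,n\}\bigr]n\log(n+1)
        +(m+1)^{O(\varepsilon^{-1}\log(2/\varepsilon))}\Bigr).
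        \label{eq:outer-time}
    \end{equation}
\end{theorem}

\begin{proof}
    Suppose that the budget can be met, and take $r$ as in \eqref{eq:grid}
    for the least makespan $C$ of a schedule that meets it.
    By Theorem~\ref{thm:main}(b), the call with deadline $T_r$ returns a
    schedule of cost at most $\widehat U$.
    The algorithm thus stops at this call or earlier, and by
    Theorem~\ref{thm:main}(a) its output has makespan at most
    $(1+\eta)^2C\le(1+\varepsilon)C$.
    There are at most $R+1$ calls.
    This gives \eqref{eq:outer-time}, whose second term absorbs the factor
    $R+1=O(m/\varepsilon)$.
\end{proof}

\section{An approximation algorithm for
  \texorpdfstring{$\LEX(C_{\max},\TMC)$}{the lexicographic problem}}
\label{sec:lex}

Here no budget is given, so the search is used only to locate the minimum
makespan $C^*$.

\begin{description}
    \item[Algorithm $\mathcal A_3$.] Find the least $r\ge0$ for which
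          $\mathcal A_1$ returns a schedule with deadline $T_r$.
          Return the output of $\mathcal A_1$ with deadline $T_{r+1}$.
\end{description}

\begin{theorem}
    \label{thm:lex}
    For costs \eqref{eq:cost} and $0<\varepsilon\le1$, algorithm
    $\mathcal A_3$ is a $(1+\varepsilon,1)$-approximation for
    $\LEX(C_{\max},\TMC)$ and runs in time \eqref{eq:outer-time}.
\end{theorem}

\begin{proof}
    By \eqref{eq:grid} and Theorem~\ref{thm:main}(b), we have $r\le R$ and
    $T_r\le(1+\eta)C^*$.
    The schedule found with deadline $T_r$ has makespan at most $T_{r+1}$,
    so $C^*\le T_{r+1}$.
    The last call therefore returns a schedule of cost at most
    $Z^*(T_{r+1})\le Z^*(C^*)$ and makespan at most
    $(1+\eta)^3C^*\le(1+\varepsilon)C^*$.
    There are at most $R+2$ calls.
\end{proof}

\section{Extension to costs
  \texorpdfstring{$c_{ij}=s_i+a_iw_j$}{with a charge per job}}
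\label{sec:extension}

Now let job $j$ cost $s_i+a_iw_j$ on $M_i$, with arbitrary $s_i\ge0$.
On the classes $\J_1,\ldots,\J_K$, the proof of Lemma~\ref{lem:monotone}
preserves the number of jobs on each machine, and hence the new charges.
It remains to make $\J_0$ negligible, for which we set
\[
    \delta=\varepsilon/2,
    \qquad
    \tau=\delta T/n,
    \qquad
    K=\left\lceil\frac{\ln(n/\delta)}{\ln(1+\delta)}\right\rceil.
\]

\begin{description}
    \item[Algorithm $\mathcal A_1'$.] Run $\mathcal A_1$ with these
          parameters, building $G$ from the lists $\J_1,\ldots,\J_K$ only.
          Use the load bound $(1+\delta)T$, the arc lengths
          $s_i|Y\setminus X|+a_iW(Y\setminus X)$, and the final vertex
          $(m,\J\setminus\J_0)$.
          If a path is found, add each job of $\J_0$ to a machine on which
          it is cheapest.
\end{description}

\begin{theorem}
    \label{thm:extension}
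    For costs $s_i+a_iw_j$ and $0<\varepsilon\le1$, algorithm
    $\mathcal A_1'$ has properties (a) and (b) of Theorem~\ref{thm:main} and
    runs in time $O(mK(n+1)^{2K})$, which is quasi-polynomial for fixed
    $\varepsilon$.
    The approximation guarantees of Theorems~\ref{thm:budget}
    and~\ref{thm:lex} are attained for these costs with at most $R+2$ calls
    of $\mathcal A_1'$ with accuracy $\varepsilon/4$.
\end{theorem}

\begin{proof}
    Since $P(\J_0)\le n\tau=\delta T$, every load in the output is at most
    $(1+2\delta)T$, which is (a).
    For (b), take a cheapest $\sigma\in\mathcal F(T)$ and rearrange the
    classes $\J_1,\ldots,\J_K$ as in Lemma~\ref{lem:monotone}.
    By \eqref{eq:large}, the result is a path in the modified graph.
    By \eqref{eq:compare} and the preservation of job counts, its length is
    at most the cost of $\J\setminus\J_0$ in $\sigma$.
    No job of $\J_0$ costs more in the output than in $\sigma$, so (b)
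    follows.
    There are at most $(n+1)^K$ prefix sets, and placing $\J_0$ takes
    $O(mn)$ time, which gives the time bound.
    Finally, the approximation guarantees in Theorems~\ref{thm:budget}
    and~\ref{thm:lex} were derived from (a) and (b) alone.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For costs $a_iw_j+b_j$, the $(1+\varepsilon,1)$-approximation rests on two
facts: a feasible schedule can be made monotone class by class, and monotone
schedules are paths in a graph whose size is polynomial for fixed
$\varepsilon$.
Rearranging the small jobs may change how many of them a machine receives.
For this reason, the argument does not settle the question, left open by
\citet{Li2026}, of whether the budget problem with costs $s_i+a_ip_j$ has a
PTAS.

\end{document}
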